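# Sharp Gaussian Comparison Bounds for Generalization with Unbounded Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider non-negative losses with pseudo-dimension $d$ and bounded second moment. We prove that, at every sample size $m$, the uniform gap between expected and empirical loss is dominated by the supremum of the Gaussian process with the same covariance. The leading constant is arbitrarily close to one, the remainder is of order $\sqrt{d/m}$, and no envelope or further tail condition is needed. Under the same assumptions, the rescaled gap always converges to the Gaussian supremum, whether finite or infinite. This determines exactly when second-moment relative deviation bounds hold without a logarithmic factor. We give applications to importance weighting and unbounded regression.

## 1. Introduction

The Gaussian process with the covariance of the losses is the natural benchmark for a generalization bound. By the central limit theorem, no bound valid for large samples can be smaller than its supremum. For classes of finite pseudo-dimension, the benchmark is attained asymptotically when the losses have a square-integrable envelope (Pollard, 1982). For the two-sided limit theorem, an envelope with nearly two moments is also necessary (Alexander, 1987).

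In problems such as importance weighting (Cortes et al., 2010), each loss may have a second moment while the class has no useful envelope. Following Vapnik (1998), Cortes, Greenberg and Mohri (2013) showed that the expected loss $\mathcal L(h)$ can still be bounded in terms of the empirical loss $\widehat{\mathcal L}_S(h)$. Their bound on the gap is of order $\sqrt{\mathcal L_2(h)\,d/m}\,\log(m/d)$, where $\mathcal L_2(h)$ is the second moment and $d$ the VC-dimension of the level sets. This leaves open what the absence of an envelope really costs.

We show that it costs essentially nothing. Suppose that the losses are non-negative, have pseudo-dimension $d$, and satisfy $\mathcal L_2(h)\le\sigma^2$. Let $(G_h)$ be the centered Gaussian process with their covariance. Then, for every $m$ and $\eta\in(0,1]$,
$$
\sqrt m\;\mathbb E\sup_{h}\big[\mathcal L(h)-\widehat{\mathcal L}_S(h)\big]\le(1+\eta)\,\mathbb E\sup_hG_h+C\sigma\sqrt{\frac d\eta\log\frac2\eta},\tag{1}
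$$
where $C$ is universal. Moreover, the left-hand side always converges to $\mathbb E\sup_hG_h$, and the suprema converge in distribution. Neither the leading constant nor the order $\sigma\sqrt d$ in (1) can be improved. The corresponding statement for deviations in the other direction is false, even with the empirical normalization of Cortes et al. (2013).

Earlier results relate to (1) as follows. For a single non-negative variable, a second moment implies a sub-Gaussian lower tail (Maurer, 2003). Ordinary chaining cannot use this fact, since differences of losses are not non-negative. Relative deviation bounds have been refined by Giné and Koltchinskii (2006), Cortes et al. (2021) and Portier (2026), in terms of local envelopes, covering numbers and growth functions. Eshima et al. (2026) give a bound for unbounded losses in terms of their Rademacher complexity, which is infinite when there is no integrable envelope.

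Gaussian behavior under weak assumptions has been obtained by modifying the functions (Mendelson and Zinn, 2006) or the estimator (Bartl and Mendelson, 2025). For the empirical mean itself, logarithm-free bounds without an envelope are known for squares of linear forms (Koltchinskii and Mendelson, 2015; Yaskov, 2015; Oliveira, 2016). The comparison theorem of Talagrand (1987) and its recent versions (van Handel, 2025; Khribch and Chérief-Abdellatif, 2026) require sub-Gaussian increments and lose a constant factor. To our knowledge, (1) is new even with a large constant in place of $1+\eta$.

Our proof writes a loss as a sum of non-negative layers, using other losses of the class as envelopes. It borrows several ideas:

- Lemma 2 is a fixed-law form of the area identity of Zadik (2026) and Pathak and Zhivotovskiy (2026).
- Posterior replicas are used as in Zadik (2026) and Liu and Zadik (2026). Chaining with mutual information appears in Asadi et al. (2018).
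- The proof of Lemma 1 follows the treatment of Shtarkov integrals by Grünwald and Mehta (2019).
- Using a member of a packing as an envelope is, at a single scale, familiar from $\epsilon$-nets (Mustafa et al., 2018).
- The leading constant reflects an all-or-nothing effect of the kind studied by Niles-Weed and Zadik (2020).

Section 2 fixes the notation. Section 3 proves the comparison bound, the limit theorem and their optimality. Section 4 derives learning bounds, first under a second moment (Section 4.1), then under a moment of order $1<\alpha\le2$ (Section 4.2).

## 2. Preliminaries

Let $D$ be a distribution on $\mathcal Z$, let $S=(z_1,\dots,z_m)\sim D^m$, and let $\widehat D$ be the empirical distribution. The loss $L(h,z)$ of a hypothesis $h\in H$ is non-negative. We write $\mathcal L(h)$ and $\widehat{\mathcal L}_S(h)$ for its means under $D$ and $\widehat D$, and $\mathcal L_\alpha(h)=\mathbb E_D[L(h,z)^\alpha]$. Classes are taken to be countable; the results extend under the usual separability assumption. The letter $C$ denotes a universal constant that may change from line to line.

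The norm and inner product of $L_2(D)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $f\wedge g=\min(f,g)$. Let
$$\Delta_m(f)=\sqrt m\,\big(\mathbb E_Df-\mathbb E_{\widehat D}f\big).$$
Let $G$ be the centered Gaussian process on $L_2(D)$ with covariance $\mathrm{Cov}_D(f,g)$, and let $w(F)=\mathbb E\sup_{f\in F}G(f)$. On a finite-dimensional subspace containing the constants, $G(f)=\langle Z,f-\mathbb E_Df\rangle$ with $Z$ standard Gaussian.

For a random function $a$ with finitely many values, Fernique's functional $W(a)$ is the maximum of $\mathbb E\,G(a)$ over all couplings of $a$ with $G$. It is non-negative and subadditive, and $W(-a)=W(a)$. If $a$ takes values in $F$, then $W(a)\le w(F)$.

The pseudo-dimension of $F$ is the VC-dimension of the functions $(z,t)\mapsto1_{f(z)>t}$, $f\in F$. It does not increase when each $f(z)$ is replaced by $\varphi(z,f(z))$, with $\varphi$ non-decreasing in its second argument. For $d\ge1$, we call $F$ a **$(d,\sigma)$-class** if its members are non-negative, have norm at most $\sigma$, and $F$ has pseudo-dimension at most $d$.

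We use symmetrization, contraction, Dudley's bound, and the Sudakov and Sudakov–Fernique inequalities (Ledoux and Talagrand, 1991), together with three standard facts.

*Covering numbers* (van der Vaart and Wellner, 1996, Theorem 2.6.7). There is a universal $A\ge2$ such that, for a $(d,\sigma)$-class $F$, a function $e\ge0$, a probability measure $Q$ and $\tau>0$,
$$
\mathcal N\big(\{f\wedge e:f\in F\},L_2(Q),\tau\big)\le\big(A+A\|e\|_{L_2(Q)}/\tau\big)^{2d}.\tag{2}
$$
Nets are always subsets of the class they cover.

*Change of measure.* With $I$ denoting mutual information, for random elements $U,V$ and a function $\Xi$,
$$
\mathbb E\,\Xi(U,V)\le I(U;V)+\sup_u\log\mathbb E\exp\Xi(u,V).\tag{3}
$$

*Gaussian channels.* If $Z$ is standard Gaussian and independent of $(f,T)$, and $a$ is a function of $T$, then
$$
I(f;\gamma f+Z\mid T)\le\tfrac{\gamma^2}2\,\mathbb E\|f-a\|^2.\tag{4}
$$

## 3. Gaussian comparison bounds

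We first show that the sub-Gaussian lower tail of one non-negative function extends, with the same constant, to a class with small covering numbers.

**Lemma 1.** *Let $\mathcal U\subset L_2(D)$ be a finite set of non-negative functions, let $v\ge1$ and let $e\in L_2(D)$. Assume that $\mathcal N(\mathcal U,L_2(Q),\tau)\le(A+A\|e\|_{L_2(Q)}/\tau)^v$ for all $Q$ and $\tau$. Then, for every $m$,*
$$
\log\mathbb E\exp\max_{u\in\mathcal U}\Big[\Delta_m(u)-\tfrac12\|u\|^2\Big]\le Cv\ell,\qquad\ell=\log\big(2+\|e\|^2/v\big).
$$

**Proof.** Let $\phi_u=(u/\sqrt m)\wedge1$ and $p_u=\exp(-\phi_u)/\mathbb E_D\exp(-\phi_u)$, a density bounded by $3$. For $t\ge0$ we have $\exp(-(t\wedge1))\le1-t+t^2/2$. Thus $m\log\mathbb E_D\exp(-\phi_u)\le-\sqrt m\,\mathbb E_Du+\frac12\|u\|^2$, and
$$
\exp\Big[\Delta_m(u)-\tfrac12\|u\|^2\Big]\le\prod_{i=1}^mp_u(z_i).
$$
Cover $\mathcal U$ by $\exp(Cv\ell)$ balls of radius $\sqrt v$ in $L_2(D)$. It suffices to treat the members $u$ of one ball, with center $u_0$.

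Let $Q=p_{u_0}D$ and $r_u=\phi_{u_0}-\phi_u$. The function $\log(p_u/p_{u_0})$ differs from $r_u$ by a constant and has non-positive $Q$-mean. Therefore
$$
\mathbb E_{D^m}\max_u\prod_ip_u(z_i)\le\mathbb E_{Q^m}\exp(T),\qquad T=\max_u\sum_i\big(r_u(z_i)-\mathbb E_Qr_u\big).
$$
From now on the sample is drawn from $Q^m$. We have $|r_u|\le1$ and $m\,\mathbb E_Qr_u^2\le3v$. For centered summands bounded by $2$, with total variance at most $s^2$, the inequality of Bousquet (2002) gives $\log\mathbb E\exp(T)\le C(\mathbb ET+s^2)$. It remains to prove that $\mathbb ET\le Cv\ell$.

Let $\mathfrak R=\mathbb E\max_u|\sum_i\xi_ir_u(z_i)|$, with independent signs $\xi_i$, and let $\hat s^2=\max_u\sum_ir_u(z_i)^2$. Symmetrization and contraction give $\mathbb ET\le2\mathfrak R$ and $\mathbb E\hat s^2\le3v+8\mathfrak R$.

The set of vectors $(r_u(z_i))_i$ contains zero. Its Euclidean distances are at most the empirical $L_2$ distances between the corresponding functions $u$. With $\hat e^2=\frac1m\sum_ie(z_i)^2$, Dudley's bound yields
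$$
\mathfrak R\le C\,\mathbb E\int_0^{\hat s}\sqrt{v\log(A+A\hat e/\tau)}\,d\tau\le C\sqrt v\;\mathbb E\Big[(\hat s+\sqrt v)\sqrt{\log(2+\hat e^2/v)}\Big].
$$
Since $\mathbb E\hat e^2\le3\|e\|^2$, the Cauchy–Schwarz and Jensen inequalities give $\mathfrak R\le C\sqrt{v\ell(v+\mathfrak R)}$. Hence $\mathfrak R\le Cv\ell$. ∎

For the next four lemmas, fix a finite $(d,1)$-class $F$ and $\eta\in(0,\frac12]$. Let $f$ be a random element of $F$, depending arbitrarily on $S$. For $k\ge0$ define
$$
\beta_k=(1+\eta)^k\sqrt{\frac d\eta\log\frac2\eta},\qquad\epsilon_k=\frac d{\beta_k^2},\qquad\Lambda_k=d\log\frac1{\epsilon_k}.
$$
Then $1/\epsilon_k\ge k+2$ and $\Lambda_k\ge d=\beta_k^2\epsilon_k$. Since $\Lambda_k\le2d(1+k\eta)\log(2/\eta)$ and $\sum_k(1+k\eta)^2(1+\eta)^{-k}\le C/\eta$,
$$
\sum_{k\ge0}(1+k\eta)\frac{\Lambda_k}{\beta_k}\le C\beta_0.\tag{5}
$$

We now observe $f$ through Gaussian noise. All Gaussian vectors lie in the finite-dimensional subspace of $L_2(D)$ spanned by the constants and by the lattice generated by $F$. Let $(B_t)$ be a standard Brownian motion there, independent of $(f,S)$, and put
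$$
Z_k=B_{\beta_k^2}/\beta_k,\qquad Y_k=\beta_kf+Z_k,\qquad I_k=I(f;Y_k).
$$
The observation $Y_k$ is sufficient for $f$ among $Y_0,\dots,Y_k$, and $I_k\le\min(\beta_k^2/2,\log|F|)$. Every random choice below uses fresh randomness. In particular, all auxiliary variables are conditionally independent of $S$ given $f$.

**Lemma 2.** *There are randomized functions $g_k$ of $Y_k$, each with the same law as $f$, such that $\rho_k^+=\mathbb E\|(f-g_k)_+\|^2$ and $\rho_k^-=\mathbb E\|(g_k-f)_+\|^2$ satisfy*
$$
\frac\eta2\sum_{k\ge0}\beta_k(\rho_k^++\rho_k^-)\le(1+\eta)\big(W(f)+1\big).
$$

**Proof.** Let $Z$ be standard Gaussian and independent of $f$. Define
$$\psi(\beta)=\max_g\mathbb E\langle\beta f+Z,g\rangle-\beta\,\mathbb E\|f\|^2,$$
where $g$ has the law of $f$ and is coupled arbitrarily with $(f,Z)$. The maximum is attained by compactness. The objective depends only on the law of $(\beta f+Z,g)$, so a maximizer $g_k$ at $\beta_k$ can be generated from $Y_k$.

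The choice $g=f$ shows that $\psi\ge0$. Since $\langle Z,g\rangle=G(g)+\langle Z,1\rangle\mathbb E_Dg$, we have $\psi(0)\le W(f)+1$. Put $\beta_{-1}=0$. Using the coupling $(f,Z_k,g_k)$ at $\beta_{k-1}$ gives
$$
\psi(\beta_{k-1})-\psi(\beta_k)\ge(\beta_k-\beta_{k-1})\,\mathbb E\langle f,f-g_k\rangle=\frac{\beta_k-\beta_{k-1}}2\,\mathbb E\|f-g_k\|^2.
$$
Sum over $k$ and use $\beta_k-\beta_{k-1}\ge\eta\beta_k/(1+\eta)$. ∎

Once a member $g$ of the class is known, the part of another member lying below $g$ carries little information.

**Lemma 3.** *Let $u,g$ be random elements of $F$, with $g$ a function of $T$. Let $Z$ be standard Gaussian and independent of $(u,T)$. For $0\le\gamma\le2\beta_k$,*
$$
I(u;\gamma u+Z\mid T)\le\tfrac{\gamma^2}2\,\mathbb E\|(u-g)_+\|^2+C\Lambda_k.
$$

**Proof.** Let $a$ be the point nearest to $u\wedge g$ in a minimal $\epsilon_k$-net of $\{q\wedge g:q\in F\}$. By (2), given $T$, it takes at most $\exp(C\Lambda_k)$ values. The left-hand side is thus at most $C\Lambda_k+I(u;\gamma u+Z\mid T,a)$. Apply (4), noting that $\|u-a\|^2\le\|(u-g)_+\|^2+3\epsilon_k$. ∎

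The functions $e_k=\max(g_0,\dots,g_k)$ will serve as envelopes. They satisfy $\|e_k\|^2\le k+1\le1/\epsilon_k$. Let $U_k$ be the point nearest to $f\wedge e_k$ in a minimal $\epsilon_k/2$-net of $\{q\wedge e_k:q\in F\}$, and let $R_k=(Y_0,\dots,Y_k,g_0,\dots,g_k,U_k)$. By (2) and sufficiency,
$$
I(f;R_k)\le I_k+C\Lambda_k.\tag{6}
$$
Draw a *replica* $f_k'$ from the conditional law of $f$ given $R_k$. Then $(f,f_k',R_k)$ and $(f_k',f,R_k)$ have the same law. Both $f\wedge e_k$ and $f_k'\wedge e_k$ lie within $\epsilon_k/2$ of $U_k$, so
$$
\|(f\wedge e_k-f_k')_+\|\le\epsilon_k.\tag{7}
$$
The replica is therefore almost an envelope for $f\wedge e_k$. The next lemma controls the cost of revealing it, and is the source of the sharp constant.

**Lemma 4.** *Let $J_k=I(f;f_k')$ and $r_k=\mathbb E\|(f-f_k')_+\|^2$. Then*
$$J_k+\tfrac{1-\eta}2\beta_k^2r_k\le I_k+C\Lambda_k/\eta,\tag{8}$$
$$I_{k+1}-I_k\le\tfrac12(\beta_{k+1}^2-\beta_k^2)\,r_k+C\Lambda_k,\tag{9}$$
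$$I_k\le J_k+\tfrac12\beta_k^2\rho_k^-+C\Lambda_k.\tag{10}$$

**Proof.** We drop the index $k$ where possible.

*Proof of (8).* Given $R$, the replica is independent of $(f,Z)$. By (6),
$$
J+I(f';Z\mid f)=I(f';f,Z)\le I(f';R)=I(f;R)\le I_k+C\Lambda.
$$
Let $Z'=Y-\beta f'$. Since $(f',Y)$ has the law of $(f,Y)$, the vector $Z'$ is standard Gaussian and independent of $f'$. For $q\in F$ put $\phi_q=\beta(f'-q)_+=\beta(f'-q\wedge f')$.

From $Z=Z'+\beta(f'-f)$ we get $\langle Z,\phi_f\rangle=\langle Z',\phi_f\rangle+\|\phi_f\|^2$. Exchangeability gives $\mathbb E\|\phi_f\|^2=\beta^2r$. Applying (3) conditionally on $f$,
$$
I(f';Z\mid f)\ge\mathbb E\Big[\langle Z,\phi_f\rangle-\tfrac12\|\phi_f\|^2\Big]\ge\tfrac{1-\eta}2\beta^2r-\mathbb E\max_{q\in F}\Big[-\langle Z',\phi_q\rangle-\tfrac\eta2\|\phi_q\|^2\Big].
$$
To bound the last term, condition on $f'$ and take a minimal $\epsilon$-net of $\{q\wedge f':q\in F\}$. For each $q$, the exponential of $\eta$ times the bracket has mean one. The expected maximum over the net is therefore at most $C\Lambda/\eta$.

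Passing to the nearest net point changes $\|\phi_q\|^2$ by at most $2\beta^2\epsilon=2d$. By (2) and Dudley's bound, the largest change in the linear term has mean at most $C\beta\epsilon\sqrt\Lambda\le C\Lambda$. This proves (8).

*Proof of (9).* Let $\gamma^2=\beta_{k+1}^2-\beta_k^2$, and let $\tilde Z$ be a fresh standard Gaussian vector. Signal-to-noise ratios of independent Gaussian observations add, so
$$
I_{k+1}=I(f;Y,\gamma f+\tilde Z)\le I(f;R,f')+I(f;\gamma f+\tilde Z\mid R,f').
$$
The first term equals $I(f;R)$ and is bounded by (6). The second is bounded by Lemma 3 with $g=f'$.

*Proof of (10).* Let $a$ be the point nearest to $g_k\wedge f$ in a minimal $\epsilon$-net of $\{q\wedge f:q\in F\}$. Given $f$, it takes at most $\exp(C\Lambda)$ values. Since $g_k\le e_k$, (7) gives $\|(a-f')_+\|\le2\epsilon$.

Draw $f''$ afresh from the conditional law of $f'$ given $(f,a)$. Then $\|(a-f'')_+\|\le2\epsilon$ as well, and
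$$
I(g_k;f'')\le I(f,a;f')\le J+C\Lambda,\qquad\|(g_k-f'')_+\|\le\|(g_k-f)_+\|+3\epsilon.
$$
As $g_k$ has the law of $f$,
$$
I_k=I(g_k;\beta g_k+\tilde Z)\le I(g_k;f'')+I(g_k;\beta g_k+\tilde Z\mid f'').
$$
Lemma 3 with $g=f''$ completes the proof. ∎

We now return to the sample. With $e_{-1}=0$, define for $q\ge0$
$$
\Theta_k(q)=\sum_{j=0}^k\beta_j\,(q\wedge e_j-q\wedge e_{j-1})=\beta_k(q\wedge e_k)-\sum_{j=0}^{k-1}(\beta_{j+1}-\beta_j)(q\wedge e_j),
$$
and let $u_k=\Theta_k(f)$.

**Lemma 5.** *For every $k\ge0$,*
$$\mathbb E\,\Delta_m(u_k)\le J_k+\tfrac12\mathbb E\|u_k\|^2+C(k+1)\Lambda_k.$$

**Proof.** Pointwise, $\Theta_k(q)$ is a non-decreasing, $\beta_k$-Lipschitz function of $q\wedge e_k$. Write $u_k=u'+u''$, where $u'=\Theta_k(f\wedge f_k')$. Both terms are non-negative, and (7) gives $\|u''\|\le\beta_k\epsilon_k$.

Fix the value of $f_k'$ and consider all possible $u'$ as $f,g_0,\dots,g_k$ range over $F$. By the second expression for $\Theta_k$, $u'$ is determined by the $k+2$ functions $f\wedge f_k'$ and $g_j\wedge f_k'$, and is pointwise $2\beta_k$-Lipschitz in each. By (2), Lemma 1 applies with $v=2d(k+2)$ and $e=2\beta_k(k+2)f_k'$. Here $\|e\|^2/v\le2\epsilon_k^{-2}$. Since $I(f_k';S)\le J_k$, inequality (3) gives
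$$
\mathbb E\,\Delta_m(u')\le J_k+\tfrac12\mathbb E\|u'\|^2+C(k+1)\Lambda_k,
$$
and $\|u'\|\le\|u_k\|$.

Next fix $(R_k,f_k')$. Then $u''$ is a pointwise $\beta_k$-Lipschitz function of $f\wedge e_k$. Lemma 1 applies to the possible values of $u''/\epsilon_k$, with $v=2d$ and $e=\beta_ke_k/\epsilon_k$. Here $\|e\|^2/v\le\epsilon_k^{-4}$. By (6), $I(R_k,f_k';S)\le\beta_k^2/2+C\Lambda_k$. Thus (3) gives
$$
\mathbb E\,\Delta_m(u'')\le\epsilon_k\big(\tfrac12\beta_k^2+\tfrac12\beta_k^2+C\Lambda_k\big)\le C\Lambda_k.
$$
Adding the two bounds proves the lemma. ∎

**Theorem 6.** *There is a universal constant $C_0$ such that the following holds with $\kappa=C_0\sqrt{(d/\eta)\log(2/\eta)}$. For every distribution $D$, every $(d,\sigma)$-class $F$, every $m\ge1$, $\eta\in(0,1]$, and every function $\mathrm{pen}\colon F\to\mathbb R$,*
$$
\mathbb E\sup_{f\in F}\big[\Delta_m(f)-\mathrm{pen}(f)\big]\le\mathbb E\sup_{f\in F}\big[(1+\eta)G(f)-\mathrm{pen}(f)\big]+\kappa\sigma.\tag{11}
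$$
*More precisely, every random element $f$ of a finite subset of $F$, depending arbitrarily on $S$, satisfies*
$$
\mathbb E\,\Delta_m(f)\le(1+\eta)W(f)+\kappa\sigma.\tag{12}
$$

**Proof.** For finite $F$, (11) follows by applying (12) to a maximizer of $\Delta_m-\mathrm{pen}$. Monotone convergence extends it to countable $F$. To prove (12), assume that $\sigma=1$ and $\eta\le\frac12$, and use the construction above.

Let $\omega_k=1/\beta_k-1/\beta_{k+1}=\eta/\beta_{k+1}$, so that $\sum_{k\ge j}\omega_k=1/\beta_j$. Let $b_j=f\wedge e_j-f\wedge e_{j-1}\ge0$. Then
$$\sum_k\omega_ku_k=\sum_jb_j=\lim_kf\wedge e_k\le f.$$
Almost surely, equality holds $D$-almost everywhere, since $\mathbb E\|(f-e_k)_+\|^2\le\rho_k^+\to0$ by Lemma 2. Monotone convergence, applied separately to the true and empirical means, gives $\mathbb E\,\Delta_m(f)\le\sum_k\omega_k\mathbb E\,\Delta_m(u_k)$. Furthermore,
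$$
\sum_k\omega_k\|u_k\|^2=\sum_{i,j}\beta_{i\wedge j}\langle b_i,b_j\rangle=\beta_0\|f\|^2+\eta\sum_k\beta_k\|(f-e_k)_+\|^2.
$$
Lemma 5 and (5) now yield
$$
\mathbb E\,\Delta_m(f)\le\sum_k\omega_kJ_k+\frac\eta2\sum_k\beta_k\rho_k^++C\beta_0.\tag{13}
$$

It remains to bound the first sum. Let $\Sigma=\frac\eta2\sum_k\beta_kr_k$. Adding (8) and (10) gives $(1-\eta)\beta_k^2r_k\le\beta_k^2\rho_k^-+C\Lambda_k/\eta$. By (5),
$$
(1-\eta)\Sigma\le\frac\eta2\sum_k\beta_k\rho_k^-+C\beta_0<\infty.\tag{14}
$$
The sequence $I_k$ is bounded, so summation by parts and (9) give
$$
\sum_k\omega_kI_k=\frac{I_0}{\beta_0}+\sum_k\frac{I_{k+1}-I_k}{\beta_{k+1}}\le\frac{2+\eta}{1+\eta}\,\Sigma+C\beta_0.
$$
Using (8) once more,
$$
\sum_k\omega_kJ_k\le\sum_k\omega_kI_k-\frac{1-\eta}{1+\eta}\,\Sigma+C\beta_0\le\frac{1+2\eta}{1+\eta}\,\Sigma+C\beta_0.\tag{15}
$$
Combining (13)–(15) with Lemma 2,
$$
\mathbb E\,\Delta_m(f)\le(1+C\eta)\frac\eta2\sum_k\beta_k(\rho_k^++\rho_k^-)+C\beta_0\le(1+C\eta)W(f)+C\beta_0.
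$$
Dividing $\eta$ by a universal constant gives (12) for all $\eta\in(0,1]$. ∎

**Corollary 7.** *In the setting of Theorem 6, for any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\sup_{f\in F}\Delta_m(f)\le(1+\eta)\,w(F)+\kappa\sigma+2\sigma\sqrt{\log(1/\delta)}.
$$

**Proof.** It suffices to treat finite $F$. Let $T=\max_f\Delta_m(f)$, attained at $f^*$. Let $T^{(i)}$ be the maximum after $z_i$ is replaced by an independent copy $z_i'$. Non-negativity gives $T-T^{(i)}\le f^*(z_i')/\sqrt m$, so
$$\mathbb E\Big[\sum_i(T-T^{(i)})_+^2\,\Big|\,S\Big]\le\sigma^2.$$
By Boucheron et al. (2003, Corollary 3), this condition implies $\Pr[T>\mathbb ET+t]\le\exp(-t^2/(4\sigma^2))$. Now apply (11). ∎

Because the leading constant tends to one, Theorem 6 also identifies the limit. No continuity of the Gaussian process is required.

**Theorem 8.** *Let $F$ be a $(d,\sigma)$-class. As $m\to\infty$, $\sup_F\Delta_m$ converges in distribution in $(-\infty,+\infty]$ to $\sup_FG$, and $\mathbb E\sup_F\Delta_m\to w(F)$.*

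**Proof.** For finite $F_0\subset F$, both statements follow from the central limit theorem and uniform integrability. If $w(F)=\infty$, then $\max_{F_0}G$ has arbitrarily large mean and variance at most $\sigma^2$, and both statements follow for $F$.

Assume that $w=w(F)<\infty$. It suffices to prove $\limsup_m\mathbb E\sup_F\Delta_m\le w$. Indeed, the non-negative variable $\sup_F\Delta_m-\max_{F_0}\Delta_m$ then has small mean for large $F_0$ and $m$.

The Gaussian process with covariance $\langle f,g\rangle$ has expected supremum at most $w+\sigma$ on $F$. By Sudakov's inequality, $F$ is totally bounded. Taking $e$ to be the maximum of a finite net, we can make $\sup_f\|(f-e)_+\|$ arbitrarily small.

Fix $\delta>0$ and an integer $K$. We choose deterministic functions $0=e_0\le e_1\le\cdots$ in $L_2(D)$ inductively. Given $e_j$, (2) and Dudley's bound provide a map $\pi_j\colon F\to F$, taking $N_j<\infty$ values, such that
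$$
\mathbb E\sup_f\big|G(f\wedge e_i-\pi_jf\wedge e_i)\big|\le\delta\qquad(i\le j).
$$
Choose $e_{j+1}\ge e_j$ with $\sup_f\|(f-e_{j+1})_+\|\le\delta/\sqrt{1+8\log N_j}$.

Now let $f$ be any random element of a finite subset of $F$, and put $b_j=f\wedge e_j-f\wedge e_{j-1}$. Let $a$ be either $f\wedge e_j$ or $b_j$, and let $c$ be a function of $f$ with $0\le c\le(f-e_{j+1})_+$. Replacing $f$ by $\pi_jf$ in $a$ changes $W(a)$ and $W(a+c)$ by at most $2\delta$ each. Lemma 13 therefore gives
$$
W(a)+W(c)\le W(a+c)+5\delta.\tag{16}
$$
Applying (16) repeatedly,
$$
\sum_{i=1}^KW(b_{2i})\le W\Big(\sum_{i=1}^Kb_{2i}\Big)+5K\delta\le w+\sigma+5K\delta.
$$
The last step is the Sudakov–Fernique inequality, since $\sum_ib_{2i}$ is a pointwise $1$-Lipschitz function of $f$. Hence some even $j$ with $2\le j\le2K$ satisfies $W(b_j)\le\theta$, where $\theta=(w+\sigma)/K+5\delta$.

Let $c=(f-e_j)_+$. Subadditivity and (16), with $a=f\wedge e_{j-1}$, give
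$$
W(f\wedge e_j)+W(c)\le W(f-b_j)+\theta+5\delta\le w+2\theta+5\delta.\tag{17}
$$

The class $\{q\wedge e_j:q\in F\}$ has finite pseudo-dimension and a square-integrable envelope. It is therefore Donsker, and $\Delta_m$ is asymptotically equicontinuous on it in mean (van der Vaart and Wellner, 1996, Theorem 2.5.2 and Lemma 2.3.11). Up to an arbitrarily small error, it can be replaced by a fixed finite set. On that set, $\Delta_m$ and $G$ can be coupled so that $\mathbb E\max|\Delta_m-G|\to0$. Thus
$$\mathbb E\,\Delta_m(f\wedge e_j)\le W(f\wedge e_j)+o(1),$$
uniformly over $j\le2K$ and over the choice of $f$.

The function $c$ ranges over a $(d,\delta)$-class, so (12) gives $\mathbb E\,\Delta_m(c)\le(1+\eta)W(c)+\kappa\delta$. Since $f=f\wedge e_j+c$, (17) yields
$$
\limsup_m\mathbb E\sup_F\Delta_m\le(1+\eta)(w+2\theta+5\delta)+\kappa\delta.
$$
Let $\delta\to0$, then $K\to\infty$, then $\eta\to0$. ∎

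The normalized indicators of $N$ disjoint sets of mass $1/N$ form a $(1,1)$-class whose width tends to infinity with $N$. By Theorem 8, the factor $1+\eta$ in (1) therefore cannot be replaced by a constant below one. The next result treats the remainder and the other direction.

**Proposition 9.** *Let $D$ be uniform on $[0,1)$.*

1. *For all $m\ge d$, there are $(d,1)$-classes with $w(F)$ arbitrarily small and $\mathbb E\sup_F\Delta_m\ge\sqrt d/3$.*
2. *For some finite $d$, there is a $(d,2)$-class with $w(F)<\infty$ and $\sup_Ff\equiv\infty$ such that, along $m=2^j$,*
$$
\sqrt m\,\sup_{f\in F}\frac{\mathbb E_{\widehat D}f-\mathbb E_Df}{\sqrt{\mathbb E_{\widehat D}f^2}}\to\infty\quad\text{in probability.}
$$

**Proof.** For the first statement, split $B=[0,d/m)$ into $N$ equal cells. Take the functions $\sqrt{m/d}\,1_{B\setminus B'}$, where $B'$ is a union of at most $d$ cells. There are at most $(N+1)^d$ of them, all within $\sqrt{d/N}$ of one function, so $w(F)\to0$ as $N\to\infty$.

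If $n$ sample points fall in $B$, then $B'$ can cover $\min(n,d)$ of them. Thus
$$\sup_F\Delta_m\ge\big(d-d^2/N-(n-d)_+\big)/\sqrt d.$$
The claim follows for large $N$ from $\mathbb E(n-d)_+\le\sqrt d/2$.

For the second statement, take the functions $1+2^{j/2}j^{-2/3}1_B$, where $j\ge1$ and $B$ is a dyadic interval of length $2^{-j}$. Level $j$ contributes $2^j$ Gaussian variables of variance at most $j^{-4/3}$, so a union bound gives $w(F)<\infty$.

For $m=2^j$, the largest number $n$ of sample points in an interval of level $j$ is of order $j/\log j$ with probability tending to one. This is the classical estimate for $m$ balls in $m$ bins. The corresponding function satisfies $-\Delta_m(f)=(n-1)j^{-2/3}\to\infty$, while $\mathbb E_{\widehat D}f^2\le2+2nj^{-4/3}$ stays bounded. ∎

Applied to $-F$, the second example also shows that non-negativity cannot be dropped from Theorem 6.

## 4. Generalization bounds for unbounded losses

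Inequality (1) is Theorem 6 applied to the class of losses. Relative deviations involve rescaled losses. In this section, $d\ge1$ therefore bounds the pseudo-dimension of $\{\lambda L(h,\cdot):h\in H,\ \lambda>0\}$. Hypotheses with $\mathcal L(h)=0$ satisfy all the bounds trivially and are discarded.

Some condition on the rescaled losses is needed. Let $g_1,g_2,\dots$ list the $\{1,2\}$-valued functions on a large finite set with the uniform distribution. The losses $4^kg_k$ have pseudo-dimension one, yet their relative deviation is of constant order.

### 4.1 Bounded moment with $\alpha=2$

Assume that $\mathcal L_2(h)<\infty$ for all $h$, and define
$$
\mathfrak G(H)=\mathbb E\sup_{h\in H}\frac{G(L(h,\cdot))}{\sqrt{\mathcal L_2(h)}}.
$$

**Corollary 10.** *For any $m\ge1$, $\eta\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $h\in H$ satisfies*
$$
\mathcal L(h)\le\widehat{\mathcal L}_S(h)+\sqrt{\frac{\mathcal L_2(h)}m}\Bigg[(1+\eta)\,\mathfrak G(H)+C_0\sqrt{\frac d\eta\log\frac2\eta}+2\sqrt{\log\frac1\delta}\Bigg].
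$$
*Conversely, suppose that $\mathfrak G(H)=\infty$, and let $K$ be any constant. Then the probability that $\mathcal L(h)\le\widehat{\mathcal L}_S(h)+K\sqrt{\mathcal L_2(h)/m}$ for all $h$ tends to zero as $m\to\infty$.*

**Proof.** Apply Corollary 7 and Theorem 8 to $\{L(h,\cdot)/\sqrt{\mathcal L_2(h)}\}$. ∎

Thus the logarithmic factors in the bound of Cortes et al. (2013) can be removed entirely if and only if $\mathfrak G(H)<\infty$. This condition involves only the means and covariances of the losses.

As an illustration, consider importance weighting with source inputs $x\sim N(0,\mathrm{Id}_N)$ and target inputs $N(\theta,\mathrm{Id}_N)$, with the same conditional law of the label. The shift $\theta$ may be chosen after seeing the sample. The weights are $q_\theta(x)=\exp(\theta\cdot x-|\theta|^2/2)$. Let $H$ be a set of classifiers of VC-dimension $d_0\ge1$, with target error $R_\theta(h)$ and weighted empirical error $\widehat R_\theta(h)$.

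The normalized weights $\bar q_\theta=q_\theta\exp(-|\theta|^2/2)$ have inner products $\exp(-|\theta-\theta'|^2/2)$. Hence $\|\bar q_\theta-\bar q_{\theta'}\|\le|\theta-\theta'|$. The functions $\bar q_\theta1_{h(x)\ne y}$ with $|\theta|^2\le\log m$ form a $(C(N+d_0),1)$-class. By (2) and Dudley's bound, its width is at most $C\sqrt{d_0+N\log(2+\log m)}$. Corollary 7 gives, with probability at least $1-\delta$,
$$
R_\theta(h)\le\widehat R_\theta(h)+C\,\|q_\theta\|\sqrt{\frac{d_0+N\log(2+\log m)+\log(1/\delta)}m}.
$$
This holds for all $h$ and all $\theta\in\mathbb R^N$, since it is trivial when $|\theta|^2>\log m$. The factor $\log m$ of the earlier bound becomes $\sqrt{\log\log m}$.

### 4.2 Bounded moment with $1<\alpha\le2$

Truncation transfers the comparison to losses with infinite variance. Assume that $\mathcal L_\alpha(h)<\infty$ for all $h$. Let $F_\alpha=\{L(h,\cdot)/\mathcal L_\alpha(h)^{1/\alpha}:h\in H\}$ and
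$$
\Gamma=\int_0^1\sqrt{\log\mathcal N\big(F_\alpha,L_\alpha(D),\tau^{2/\alpha}\big)}\,d\tau.
$$

**Corollary 11.** *With probability at least $1-\delta$, every $h\in H$ satisfies*
$$
\mathcal L(h)\le\widehat{\mathcal L}_S(h)+C\,\mathcal L_\alpha(h)^{1/\alpha}\left(\frac{\Gamma^2+d+\log(1/\delta)}m\right)^{1-1/\alpha}.
$$

**Proof.** Fix $M>0$ and let $\sigma=M^{1-\alpha/2}$. For $f,g\in F_\alpha$,
$$
\mathbb E_D(f-M)_+\le M^{1-\alpha},\qquad\|f\wedge M\|\le\sigma,\qquad\|f\wedge M-g\wedge M\|\le\sigma\|f-g\|_{L_\alpha(D)}^{\alpha/2}.
$$
By Dudley's bound, the truncated class has width at most $C\sigma\Gamma$. Put $n=\Gamma^2+d+\log(1/\delta)$. Corollary 7 with $\eta=1$ gives
$$\mathbb E_Df-\mathbb E_{\widehat D}f\le M^{1-\alpha}+C\sigma\sqrt{n/m}$$
for all $f\in F_\alpha$. Choose $M=(m/n)^{1/\alpha}$. ∎

**Corollary 12.** *Let $H$ consist of the linear functions on $\mathbb R^N$, and let $L(h,(x,y))=|h(x)-y|^p$ with $p\ge1$. Assume that $x$ and $y$ have finite moments of order $p\alpha$. With probability at least $1-\delta$, every $h\in H$ satisfies*
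$$
\mathcal L(h)\le\widehat{\mathcal L}_S(h)+C\,\mathcal L_\alpha(h)^{1/\alpha}\left(\frac{N\log(2p)+\log(1/\delta)}m\right)^{1-1/\alpha}.
$$

**Proof.** Rescaled losses have the form $|u|^p$, with $u$ linear in $(x,y)$. The condition $|u|^p>t$ is a union of two linear conditions on $u$, so $d\le CN$.

For members of $F_\alpha$, $u$ lies in the unit sphere of a subspace of $L_{p\alpha}(D)$ of dimension at most $N+1$. By Hölder's inequality, $u\mapsto|u|^p$ is $2p$-Lipschitz from this sphere to $L_\alpha(D)$. A volume estimate gives $\mathcal N(F_\alpha,L_\alpha(D),\tau)\le(1+4p/\tau)^{N+1}$, so $\Gamma^2\le CN\log(2p)$. Apply Corollary 11 to a countable dense subset of $H$ and extend by continuity. ∎

For $p=2$, these are the rates of Oliveira (2016) and Yaskov (2015). Here they hold for every $p\ge1$.

## 5. Conclusion

For non-negative losses of finite pseudo-dimension and bounded second moment, the Gaussian process bounds the generalization gap at every sample size and gives its exact limit. Unboundedness adds only a term of order $\sigma\sqrt{d/m}$, at the price of a factor arbitrarily close to one. We do not know whether (1) holds with $\eta=0$ and remainder $C\sigma\sqrt d$. We also do not know whether it extends to classes in which only the level sets have finite VC-dimension.

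## Appendix A. A lemma in support of Section 3

**Lemma 13.** *Let $(a,c)$ be a pair of random functions in $L_2(D)$ with finitely many values. Suppose that $a$ takes at most $N$ values and that $\|c\|\le\epsilon$. Then*
$$
W(a)+W(c)\le W(a+c)+\epsilon\sqrt{8\log N}.
$$

**Proof.** Work in the space spanned by the constants and the values of $a$ and $c$. Couple $(a,c)$ with standard Gaussian vectors $Z$ and $Z'$ so that
$$\mathbb E\langle Z,a-\mathbb E_Da\rangle=W(a),\qquad\mathbb E\langle Z',c-\mathbb E_Dc\rangle=W(c).$$
By Talagrand (1996), the squared quadratic Wasserstein distance from any law to the standard Gaussian law is at most twice their relative entropy. Apply this to the conditional laws of $Z$ and $Z'$ given $a$, and use the triangle inequality.

We can then redraw $Z$ given $(a,Z')$, preserving the law of $(a,Z)$, so that
$$
\mathbb E\|Z-Z'\|^2\le4I(a;Z)+4I(a;Z')\le8\log N.
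$$
Since $\|c-\mathbb E_Dc\|\le\epsilon$,
$$
W(a+c)\ge\mathbb E\big\langle Z,a+c-\mathbb E_D(a+c)\big\rangle\ge W(a)+W(c)-\epsilon\sqrt{8\log N}.
$$
∎
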